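# Specialization by Memorization: Re-entrant Phase Transitions in a Model of Long-Context Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Heads that fit individual training sequences are usually contrasted with heads that specialize to features of the data. We ask whether the first behavior can produce the second. We study global minimizers of the empirical risk in the Gaussian single-location regression model, with a fixed number of heads and a unique strongest feature of variance $\nu\neq2$. There are $N=L^aD$ sequences of $L$ tokens in dimension $D$, and we let $D\to\infty$ and then $L\to\infty$. Suppose that $a$ is below an explicit exponent $\gamma(\nu)$, and that the weight decay is $o(1/\log^2L)$ but at least an inverse power of $L$. We prove that each head memorizes its own set of order $D/\log L$ sequences, and that the test error is worse than that of uniform attention. The heads can nevertheless align with the strongest feature, and we find their overlap in closed form. Weight decay much larger than $1/\log^2L$ suppresses both the memorization and the alignment. For $0.44\le\nu<2$, the alignment at weak decay is re-entrant: as the dataset grows it appears, vanishes, and appears again. The proofs use no replica ansatz.

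## 1 Introduction

The heads of a trained attention layer can differ because they detect structure in the data, or because they fit accidents of the training set. Catteau, Duranthon and Zdeborová (2026) separate these two effects in a solvable retrieval task. Their replica-symmetric analysis, evaluated for sequences of five or ten tokens, finds a specialized phase above a critical sample complexity. At weak regularization it also finds a phase where the heads differ without recovering a feature, and this phase postpones specialization. In that picture, fitting the sample is an obstacle that more data removes.

We ask the converse question: *can memorization be the reason that heads specialize?* If so, removing memorization should remove specialization, and a larger dataset might do the same.

Both effects occur in the Gaussian version of the same model when the context is long. A head can then retrieve the relevant token in only a small fraction of the training sequences, so minimizing the loss amounts to choosing that fraction. The best choice is a set of sequences whose relevant tokens are unusually well aligned with each other. When there are enough candidates, the cheapest such sets consist of tokens with a large coordinate along the planted feature, and the head inherits this coordinate.

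A larger dataset also forces the head to be less sharp, since every additional sequence penalizes attention to noise. A less sharp head needs a larger margin to retrieve a token, and selection supplies a smaller share of that margin. This competition makes the alignment non-monotone. Table 1 gives an example.

| Sample exponent $a$ | Limiting squared cosine with the feature | Test error against uniform attention |
|---|---|---|
| $0<a<0.181$ | $0$ | worse |
| $0.181<a<0.907$ | positive for every head, equal to $0.519$ at $a=3/5$ | worse |
| $0.907<a<1$ | $0$ | worse |
| $a>1$ | bounded away from $0$ for some head | better |

**Table 1. Global minimizers for $\nu=1$ at weak weight decay**, with $N=L^aD$, as $D\to\infty$ and then $L\to\infty$. Decimals are rounded values of the formulas in Sec. 4.

**Main contributions.** All statements concern global minimizers in the setting and limit of Sec. 2.

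- For $a<\gamma$ and weight decay with $\lambda\log^2L$ convergent, we reduce the non-convex problem to a maximization over one scalar. This gives the training loss, the norms, the feature overlaps and the number of memorized sequences (Sec. 3).
- For $a<\gamma$, we locate the transitions at which memorizing heads gain and lose the feature. We prove that the alignment is absent when $\lambda\log^2L\to\infty$ (Sec. 4).
- For $a>\gamma$ and bounded weight decay, we prove that the minimizer aligns with the feature and beats uniform attention. The exponent $\gamma$ equals $1$ for $\nu<2$, drops to $3/5$ as $\nu$ crosses $2$, and equals $1/\nu$ for $\nu\ge3$ (Sec. 5).

**Notations.** We use $|\cdot|$ for Euclidean norms, Frobenius norms and cardinalities, and $x_+=\max(x,0)$. The all-ones vector is $\mathbf 1$. Constants in $O(\cdot)$ depend on neither $D$ nor $L$.

### Related works

**Head specialization.** Single-location regression is due to Marion et al. (2025). Sagitova et al. (2026) introduced the multi-feature version and analyzed online learning. The closest work is Catteau et al. (2026), whose model and estimator we use. They characterize empirical risk minimizers at fixed $L$, assuming replica symmetry. Our results are unconditional and concern large $L$. Lavie et al. (2026) study a Bayesian transition for a copy head. Non-monotone dependence on sample size is familiar near interpolation thresholds (Nakkiran, 2019), whereas here only a vanishing fraction of the data is fitted.

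**Softmax over many tokens.** Our population estimates are random energy model computations (Derrida, 1980). For related analyses of attention, see Giorlandino and Goldt (2025), Dohmatob (2025) and Bruno et al. (2026).

**Exceptional subsets of a Gaussian sample.** Choosing the sequences to memorize is a projection pursuit problem (Montanari and Zhou, 2022; Huang et al., 2026). Without a spike, our union bound is of the kind used for restricted isometry constants (Blanchard et al., 2010; Bah and Tanner, 2012). Cai et al. (2019) obtain sharp sparse eigenvalues close to one. Dong et al. (2026) obtain them for subsets of fixed size, through the function $x-1-\log x$ that also appears below.

We need a matching lower bound for subsets of size proportional to $D$, with a spike and with control of individual margins. We combine a truncated second moment with concentration, following an idea of Frieze (1990). An outlying eigenvalue is known to produce an affine piece in the rate function of a Gaussian quadratic form (Bercu et al., 1997). Here that piece corresponds to the specialized phase.

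## 2 Single-location regression with long contexts

**Data model.** Draw independent features $k_1^*,\dots,k_F^*\sim\mathcal N(0,\mathbb I_D)$, the rows of $K^*$. Each sequence has its own uniform position $\epsilon\in\{1,\dots,L\}$ and independent weights $\theta_f\sim\mathcal N(0,\nu_f)$. Given these, its tokens are independent, with
$$X_\ell\sim\mathcal N\big(\delta_{\ell\epsilon}K^{*\top}\theta/\sqrt D,\ \mathbb I_D\big).$$
The label is $y=X_\epsilon$. We assume $\nu:=\nu_1>\nu_2\ge\dots\ge\nu_F\ge0$, with $\nu>0$ and $\nu\ne2$.

**Multi-head attention.** For $H\ge2$ heads $k_h$, the rows of $K$, the prediction is
$$f_K(X)=\frac1H\sum_{h=1}^H\mathrm{softmax}\big(Xk_h/\sqrt D\big)^\top X .$$

**Empirical risk minimization.** Given $N$ independent sequences, let $\hat K$ be any global minimizer of
$$\mathcal L(K)=\sum_{\mu=1}^N\frac{|y_\mu-f_K(X_\mu)|^2}{2D}+\frac\lambda2|K|^2 .$$
Its test error is $\mathcal E=\mathbb E_{X,y}|y-f_{\hat K}(X)|^2/(2D)$. Uniform attention, $K=0$, has limiting error $\mathcal E_0=(1-1/L)/2$. We set
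$$m=\frac{\hat KK^{*\top}}D,\qquad q=\frac{\hat K\hat K^\top}D,\qquad u_h=\frac{q_{hh}}{2\log L},\qquad \rho_{hf}=\frac{m_{hf}^2}{q_{hh}},$$
with $\rho_{hf}=0$ for a zero head. A head *memorizes* a training sequence if it gives weight at least $1/2$ to the relevant token.

**Long-context limit.** We fix $H$, $F$, the $\nu_f$ and $a>0$, and take
$$\alpha=L^a,\qquad N=\lfloor\alpha D\rfloor,\qquad \lambda=\lambda_L\ge L^{-B}$$
for some constant $B$. The symbol $o(1)$ denotes a quantity bounded by a deterministic sequence that tends to zero with $L$. A statement about the data means that, for each large $L$, it holds with probability tending to one as $D\to\infty$. Statements about $\hat K$ hold for all global minimizers at once.

## 3 Asymptotic characterization of the minimizers

Consider a head with $q_{hh}=2u\log L$ and $0<u\le1$. To leading order, it retrieves a token whose projection on its direction exceeds $\sqrt{2b(u)\log L}$. Attention to noise costs it $L^{-c(u)+o(1)}$ per sequence. Here
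$$b(u)=\frac{(1+u)^2}{4u},\qquad c(u)=\begin{cases}1-2u,&0\le u\le1/3,\\ b(u)-1,&1/3\le u\le1.\end{cases}$$
The function $c$ decreases strictly from $1$ to $0$. For $0<a\le1$, put $u_a=c^{-1}(a)$ and
$$\psi(a)=\frac a{b(u_a)}=\begin{cases}\dfrac a{1+a},&a\le1/3,\\[2mm] \dfrac{8a(1-a)}{(3-a)^2},&a\ge1/3.\end{cases}\tag{1}$$
This function increases from $0$ to $\psi(3/5)=1/3$, then decreases to $\psi(1)=0$. For $\nu>2$, let $\gamma$ be the smaller root of $\psi(\gamma)=1/(1+\nu)$. For $\nu<2$, let $\gamma=1$. Explicitly,
$$\gamma=\begin{cases}1,&\nu<2,\\[1mm] \dfrac{7+4\nu-4\sqrt{(\nu-2)(\nu+1)}}{9+8\nu},&2<\nu\le3,\\[2mm] 1/\nu,&\nu\ge3.\end{cases}\tag{2}$$

The number of sequences that a head can memorize is governed by $I(x)=x-1-\log x$ and
$$J(t)=\begin{cases}I(t),&1\le t\le1+1/\nu,\\[1mm] \dfrac t{1+\nu}-\log(1+1/\nu),&t\ge1+1/\nu.\end{cases}$$
The ratio $J(t)/t$ increases strictly from $0$ to $1/(1+\nu)$. For $a<\gamma$ and $0<u\le u_a$, we may therefore define $t(u)>1$ and $\kappa(u)$ by
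$$\frac{J(t(u))}{t(u)}=\frac a{b(u)},\qquad \kappa(u)=\frac{t(u)}{2b(u)},\qquad\kappa(0)=0.\tag{3}$$
The function $\kappa$ is continuous and strictly increasing, and its definition extends slightly beyond $u_a$.

**Theorem 3.1.** *Let $a<\gamma$ and $\lambda\log^2L\to\hat\lambda\in[0,\infty)$. Define*
$$\Phi(u)=\chi\,\kappa(u)-\hat\lambda u\quad(0\le u\le u_a),\qquad \chi=\frac1H-\frac1{2H^2}.$$
*Then*
$$\frac{\mathcal L(\hat K)}D=\alpha\mathcal E_0-\frac{H\max\Phi+o(1)}{\log L}.$$
*For each head there is a maximizer $\bar u_h$ of $\Phi$ with $u_h=\bar u_h+o(1)$, and the following hold.*

1. *Head $h$ memorizes $(\kappa(\bar u_h)+o(1))D/\log L$ sequences. Two distinct heads share $o(D/\log L)$ of them.*
2. *If $\bar u_h>0$, then $\rho_{hf}=o(1)$ for $f\ge2$, and*
$$\rho_{h1}=\Big(1-\frac{1+1/\nu}{t(\bar u_h)}\Big)_++o(1).$$
3. *For $h\ne h'$, we have $(q-mm^\top)_{hh'}=o(\log L)$.*

The proof is in App. C.1. It rests on matching upper and lower bounds for the number of labels that one direction can place beyond a given margin (App. B).

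The theorem implies a discontinuous transition in the weight decay. Since $J(t)\le(t-1)^2/2$, we have $t(u)\ge1+\sqrt{2a/b(u)}$. Hence $\kappa(u)/u=2t(u)/(1+u)^2$ exceeds its limit $2$ for small $u>0$, and attains its maximum at some $u_*>0$. Put $\hat\lambda_c=\chi\kappa(u_*)/u_*$, so that $\Phi(u)\le(\hat\lambda_c-\hat\lambda)u$ with equality at $u_*$. Above $\hat\lambda_c$, the only maximizer is $0$. Below $\hat\lambda_c$, every maximizer is at least $u_*$.

## 4 Specialization transitions driven by memorization

**Phases.** For Gaussian weights, Catteau et al. identify specialized phases by a nonzero overlap with a feature. We use the large-$L$ version of this criterion. The minimizer is *specialized* if some $\rho_{hf}$ stays bounded away from zero, and *unspecialized* if all of them tend to zero.

**Weak regularization.** Define
$$\varphi(\nu)=\frac{1-\nu\log(1+1/\nu)}{1+\nu}.$$
This is the value of $I(t)/t$ at $t=1+1/\nu$, so it decreases in $\nu$. It equals $1/3$ at $\nu_0\approx0.438$.

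**Theorem 4.1.** *Let $a<\gamma$ and $\lambda\log^2L\to0$. Every head satisfies $u_h=u_a+o(1)$, $\rho_{hf}=o(1)$ for $f\ge2$, and*
$$\rho_{h1}=\frac{\big(\psi(a)-\varphi(\nu)\big)_+}{\frac1{1+\nu}-\varphi(\nu)}+o(1).\tag{4}$$
*The test error is worse than that of uniform attention:*
$$\mathcal E=\mathcal E_0+L^{-a+o(1)}.$$

The proof is in App. C.2. Equations (1) and (4) give three cases.

- **For $\nu\le\nu_0$**, the heads are unspecialized for all $a<1$. They are asymptotically orthogonal and memorize different sequences.
- **For $\nu_0<\nu<2$**, the equation $\psi(a)=\varphi(\nu)$ has two roots $a_-<3/5<a_+<1$. The heads specialize continuously at $a_-$, are best aligned at $a=3/5$, and are unspecialized again on $[a_+,1)$.
- **For $\nu>2$**, the heads specialize at $a_-=\varphi/(1-\varphi)$, and the overlap rises to $1$ as $a\uparrow\gamma$. For large $\nu$ we have $a_-\sim1/(2\nu^2)$, while $\gamma=1/\nu$.

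None of these cases shows a cascade: the normalized overlaps with all weaker features vanish.

**Stronger regularization.** The next result shows that the alignment disappears when weight decay suppresses memorization. It covers every fixed $\lambda>0$. Let $\bar X_\mu$ be the mean token of sequence $\mu$, and put
$$\zeta=\frac1{HLD}\sum_\mu(y_\mu-\bar X_\mu).$$

**Theorem 4.2.** *Let $a<\gamma$ and $\lambda\log^2L\to\infty$. Each head memorizes $o(D/\log L)$ sequences and satisfies*
$$\big|\hat k_h/\sqrt D-\zeta/\lambda\big|=o(1)\,|\zeta/\lambda| .$$
*In particular, the heads coincide to leading order, and $\rho_{hf}=o(1)$ for all $h$ and $f$.*

The proof is in App. C.3. For example, take $\nu=5$, so that $\gamma=0.2$. Fixed weight decay prevents specialization for all $a<0.2$, while weak decay gives specialization from $a\approx0.015$.

## 5 From memorization to generalization

Above $\gamma$, the feature lowers the population loss by more than memorization can lower the training loss.

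**Theorem 5.1.** *Let $a>\gamma$ and $\lambda=O(1)$. Then*
$$\mathcal E=\mathcal E_0-L^{-\gamma+o(1)}.$$
*If $\nu>2$, then $\max_h\rho_{h1}=1-o(1)$. If $\nu<2$, then $\max_h\rho_{h1}\ge c_0$, where $c_0>0$ depends only on $H$ and the $\nu_f$.*

The proof is in App. C.4. Theorems 4.2 and 5.1 show that $\gamma$ is the specialization exponent for every fixed $\lambda>0$. At weak decay, Theorems 4.1 and 5.1 show that $\gamma$ is the exponent at which the minimizer starts to beat uniform attention. For $\nu_0<\nu<2$ they give three transitions, at $a_-$, $a_+$ and $1$, as in Table 1.

## 6 Discussion and conclusion

In this model, a head can be almost perfectly aligned with the true feature while the layer performs worse than uniform attention. The alignment then reflects which examples were easiest to memorize. It can be lost by increasing the weight decay or, for $\nu_0<\nu<2$, by adding data. Feature alignment alone is therefore not evidence of better generalization.

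The results have several limits.

- They concern global minimizers. We do not show that gradient methods reach the memorizing ones.
- They give no rate in $L$, and do not contradict the phase diagrams of Catteau et al. at $L=5$ or $10$. An overlap that vanishes as $L\to\infty$ need not be exactly zero at finite $L$.
- We do not determine the signs of the $m_{h1}$, or treat $a=\gamma$ or $\nu=2$.
- With $\nu$ fixed, the differences from $\mathcal E_0$ are polynomially small in $L$.

The thresholds belong to the attention estimator, since the labels already carry recoverable information about the feature for $\alpha>1/\nu^2$ (Catteau et al., 2026). It remains open whether an efficient training algorithm also gains and loses the feature through its choice of memorized sequences.

## Appendix A. Reduction and uniform estimates

### A.1 Setting and notation

By symmetry, put the relevant token in position $1$, and condition on $K^*$. The labels are then centered Gaussian with covariance $\mathbb I_D+\sum_f\nu_f^{(D)}e_fe_f^\top$, where $(e_f)$ is an orthonormal basis of the feature space. As $D\to\infty$, we have $\nu_f^{(D)}\to\nu_f$. Since $\nu_1$ is simple, we can also take $|e_1-k_1^*/\sqrt D|\to0$. All estimates below are continuous in the strengths at fixed $L$, so we drop the superscript. We write $s^\perp$ for the component of $s$ orthogonal to the features.

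Let $v_h=k_h/\sqrt D$ be the rows of $V$. Put $p_\mu(v)=\mathrm{softmax}(X_\mu v)$, $\bar p_\mu=H^{-1}\sum_hp_\mu(v_h)$, and
$$R(V)=\frac1D\sum_\mu\Big(-\bar p_{\mu1}+\frac12|\bar p_\mu|^2+\frac1{2L}\Big)+\frac\lambda2|V|^2 .\tag{5}$$
Let $P(V)$ be the expectation of one summand. Both $R$ and $P$ vanish at $0$.

At fixed $L$, we have $\mathbb E\|XX^\top/D-\mathbb I_L\|_{\rm op}\to0$. Hence, uniformly in $V$,
$$\mathcal L(K)/D=\alpha\mathcal E_0+R(V)+o_D(1),\qquad \mathcal E=\mathcal E_0+P(\hat V)+o_D(1),$$
where $o_D(1)\to0$ in probability as $D\to\infty$. These errors are smaller than any positive function of $L$, and we omit them. In particular, $\hat V$ minimizes $R$ up to such an error, and $|\hat V|^2\le2\alpha/\lambda\le L^{O(1)}$.

We also use the standard operator norm bounds for Gaussian matrices. For all $v$,
$$\sum_\mu\langle y_\mu,v\rangle^2=O(N)|v|^2,\qquad\sum_{\mu,\ell}\langle X_{\mu\ell},v\rangle^2=O(NL)|v|^2 .\tag{6}$$

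### A.2 Population exponents

Fix $v$ with $|v|^2=2u\log L$. The logits $z_\ell=\langle X_\ell,v\rangle$ are independent centered Gaussians. They have variance $|v|^2$ for $\ell\ge2$ and $\sigma^2|v|^2$ for $\ell=1$, where
$$\sigma^2=1+\sum_f\nu_f\langle v,e_f\rangle^2/|v|^2\in[1,1+\nu].$$
Define $Z=\sum_{\ell\ge2}e^{z_\ell}$, the gain $G(v)=\mathbb E\,p_1(v)$ and the cost $C(v)=\mathbb E|p(v)|^2$. For $u\le1$, put
$$g(u,\sigma^2)=\begin{cases}1-(\sigma^2-1)u,&u\le1/(2\sigma^2-1),\\ b(u)/\sigma^2,&\text{otherwise.}\end{cases}$$
For $u>0$ this is strictly decreasing in $\sigma^2$. Extend $g$ and $c$ to $u>1$ by their values at $1$.

**Lemma A.1.** *The following bounds are uniform in $v$.*

(a) *For each $\varepsilon>0$ there is $\delta\in(0,1)$ such that $\mathbb P(Z<L^{1+u-\varepsilon})\le e^{-L^\delta}$ for $u\le1$ and large $L$.*

(b) *$G(v)\le L^{-g(u,\sigma^2)+o(1)}$, with equality for $u\le1$.*

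(c) *$C(v)\ge L^{-c(u)-o(1)}$. For $u\le1$, we have $\mathbb E\sum_{\ell\ge2}(e^{z_\ell}/Z)^2\le L^{-c(u)+o(1)}$, and hence $C(v)\le G(v)+L^{-c(u)+o(1)}$.*

*Proof.* The case $u=0$ is immediate. Otherwise write $z_\ell=2x_\ell\sqrt u\log L$, and take $\varepsilon<1/2$.

For (a), let $x=(1-\varepsilon)\sqrt u$. The number of $\ell\ge2$ with $x_\ell\ge x$ is binomial with mean $L^{1-x^2+o(1)}\ge L^{\varepsilon}$. It is at least half its mean, except with probability $e^{-L^\varepsilon/8}$. On that event,
$$Z\ge L^{1-x^2+2x\sqrt u-o(1)}=L^{1+u-\varepsilon^2u-o(1)}.$$

Now let $u\le1$ and $W_\ell=\min(1,e^{z_\ell}L^{-1-u})$. Outside the event in (a), we have $p_1\le L^\varepsilon W_1$, and $e^{z_\ell}/Z\le L^\varepsilon W_\ell$ for $\ell\ge2$. Conversely, $\sum_{\ell'\ne\ell}e^{z_{\ell'}}\le3L^{1+u}$ with probability at least $1/4$, by Markov's inequality and $\mathbb P(z_1\le0)=1/2$. This event is independent of $z_\ell$ and implies $p_\ell\ge W_\ell/4$.

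It remains to evaluate moments of $W_\ell$. Laplace's method gives $\mathbb EW_1^j=L^{-r_j(u,\sigma^2)+o(1)}$ and $\mathbb EW_2^j=L^{-r_j(u,1)+o(1)}$, where
$$r_j(u,\sigma^2)=\min_x\big\{x^2/\sigma^2+j(1+u-2x\sqrt u)_+\big\}.$$
The minimizer is $\min(j\sigma^2\sqrt u,\sqrt{b(u)})$. Thus $r_1=g$ and $r_2(u,1)=1+c(u)$. This proves (b) and (c) for $u\le1$.

For $u>1$, the binomial bound gives $\max_{\ell\ge2}x_\ell\ge1-\varepsilon$ with the same exceptional probability. Then $p_1\le\min(1,L^{2(x_1-1+\varepsilon)})$, which gives (b). Finally, $|p(\beta v)|^2=e^{A(2\beta)-2A(\beta)}$, where $A(\beta)=\log\sum_\ell e^{\beta z_\ell}$ is convex. So $|p(\beta v)|^2$ is nondecreasing in $\beta\ge0$, which gives (c). ∎

Write $g(u)=g(u,1+\nu)$. This function is strictly decreasing on $[0,1]$.

**Lemma A.2.** *We have $g(u_\gamma)=\gamma$, and $g>c$ on $(u_\gamma,1]$. If $\nu>2$, then $g<c$ just below $u_\gamma$. Uniformly in $v$,*
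$$G(v)\le L^{-\gamma+o(1)}+o(1)\,C(v).\tag{7}$$

*Proof.* For $u\ge1/(1+2\nu)$, the difference $g(u)-c(u)$ has the sign of $1/(1+\nu)-\psi(c(u))$. If $\nu>2$, then $\gamma<3/5$ and $u_\gamma>1/5>1/(1+2\nu)$. The claims on $g-c$ then follow from the shape of $\psi$.

At $\nu=2$, we have $g=c$ on $[0,1/5]$, and $g\ge c$ afterwards because $\psi\le1/3$. Strict monotonicity in $\nu$ gives $g>c$ on $(0,1]$ when $\nu<2$.

For (7), fix a small $\varepsilon>0$. If $u\le u_\gamma+\varepsilon$, then $G\le L^{-g(u_\gamma+\varepsilon)+o(1)}$. Otherwise $G/C$ is polynomially small, uniformly in $v$. Let $\varepsilon\to0$. ∎

### A.3 From the population to the sample

**Lemma A.3.** *Fix $B'$. Let $\phi:\mathbb R^{L\times H}\to[0,\beta]$ be $O(1)$-Lipschitz, and let $\beta,\varepsilon\in[L^{-B'},1]$. For all $|V|\le L^{B'}$,*
$$\Big|\frac1D\sum_\mu\phi(X_\mu V^\top)-\alpha\,\mathbb E\phi\Big|\le\varepsilon\alpha\,\mathbb E\phi+O\Big(\frac{\beta\log L}\varepsilon\Big).$$

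*Proof.* At a fixed $V$, Bernstein's inequality bounds the probability that the sum deviates by more than $\varepsilon N\mathbb E\phi+x$ by $2e^{-\varepsilon x/(3\beta)}$. A net of mesh $L^{-B''}$ has $e^{O(D\log L)}$ points, so $x=O(\beta D\log L/\varepsilon)$ suffices on the net. By (6), both averages are $L^{O(1)}$-Lipschitz in $V$. Take $B''$ large. ∎

**Lemma A.4.** *Let $a_0=\min(a,\gamma)$. Every head of $\hat V$ satisfies*
$$G(\hat v_h),\ C(\hat v_h)\le L^{-a_0+o(1)},\qquad u_h\le u_{a_0}+o(1).$$

*Proof.* Attention weights are nonnegative, so $|\bar p|^2\ge H^{-2}\sum_h|p(v_h)|^2$. Lemma A.3 gives
$$0\ge R(\hat V)\ge\alpha\sum_h\Big(\frac{C(\hat v_h)}{4H^2}-\frac{2G(\hat v_h)}H\Big)-O(\log L).$$
Apply (7) to bound $C$ and then $G$. Lemma A.1(c) gives $c(u_h)\ge a_0-o(1)$. ∎

**Lemma A.5.** *Let $a<1$ and $\varepsilon>0$. For all $v$ with $u\le1$ simultaneously, only $o(D/\log L)$ sequences have $Z_\mu(v)<L^{1+u-\varepsilon}$.*

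*Proof.* Take a net of mesh $L^{-3}$, and apply Lemma A.1(a) with $\varepsilon/2$. At one net point, the probability of more than $DL^{-\delta/2}$ exceptions is at most
$$\big(eL^2e^{-L^\delta}\big)^{DL^{-\delta/2}}\le e^{-DL^{\delta/2}/2}.$$
This allows a union bound over the net. By (6), moving from $v$ to the nearest net point changes a logit by more than $1$ in only $O(DL^{-4})$ sequences. ∎

## Appendix B. How many labels one direction can select

### B.1 Upper bound

For a nonempty set $S$ of sequences and a vector $s$, define
$$\kappa_S=\frac{|S|\log L}D,\qquad s_S=\frac{\sum_{\mu\in S}y_\mu}{\sqrt{|S|D}},\qquad \mathcal I(s)=\sum_f\frac{\langle s,e_f\rangle^2}{1+\nu_f}+I(|s^\perp|^2).$$
Since $I'(x)=1-1/x$, for $t\ge1$ we have
$$\min_{|s|^2=t}\mathcal I(s)=J(t).\tag{8}$$
Equality holds exactly when $|s^\perp|^2=\min(t,1+1/\nu)$ and the rest of $s$ lies along $e_1$.

**Lemma B.1.** *Fix $\kappa_0$. For all $S$ with $\kappa_S\le\kappa_0$,*
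$$\mathcal I(s_S)\le2a\kappa_S+o(1).\tag{9}$$
*For all disjoint $S,S'$ of such sizes, with $\omega$ the cosine between $s_S^\perp$ and $s_{S'}^\perp$,*
$$\mathcal I(s_S)+\mathcal I(s_{S'})-\log(1-\omega^2)\le2a(\kappa_S+\kappa_{S'})+o(1).\tag{10}$$

*Proof.* For fixed sets, $D\langle s_S,e_f\rangle^2/(1+\nu_f)$ is $\chi^2_1$ and $D|s_S^\perp|^2$ is $\chi^2_{D-F}$. The density of $\omega$ is proportional to $(1-\omega^2)^{(D-F-3)/2}$. These variables and their counterparts for $S'$ are independent.

Let $T$ be either left-hand side. The explicit densities show that $\mathbb Ee^{\vartheta DT/2}$ stays bounded as $D\to\infty$, for each $\vartheta<1$. The number of sets of size $n=\kappa D/\log L$ is at most
$$(eN/n)^n\le e^{(a\kappa+o(1))D},$$
uniformly in $\kappa\le\kappa_0$. Apply Markov's inequality and a union bound, then let $\vartheta\uparrow1$. ∎

### B.2 Lower bound without a spike

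**Lemma B.2.** *Fix $a',\kappa>0$ and $x>1$ with $I(x)<2a'\kappa$. Let $\xi_1,\dots,\xi_M$ be independent standard Gaussian vectors in dimension $d=D-F$, where $M=\lceil DL^{a'}\rceil$. There is a unit vector $w$ such that at least $(\kappa-o(1))D/\log L$ of them satisfy*
$$\langle w,\xi_\mu\rangle\ge(1-o(1))\sqrt{x\log L/\kappa}.$$

*Proof.* Put $n=\lfloor\kappa d/\log L\rfloor$ and $\tau=(x-1)/n$, and fix $\delta\in(0,1/2)$. For a set $T$ of size $j$, let $\mathbb Q_T$ be the law obtained by adding one common $\mathcal N(0,\tau\mathbb I_d)$ vector to all $\xi_\mu$ with $\mu\in T$. Its likelihood ratio $\Lambda_T$ satisfies
$$\log\Lambda_T=\frac{\tau\,|\sum_{\mu\in T}\xi_\mu|^2}{2(1+j\tau)}-\frac d2\log(1+j\tau).$$

*Truncation.* For $|S|=n$, let $Y_S$ be the matrix with rows $\xi_\mu$, $\mu\in S$. Define
$$A_S=\big\{\|Y_SY_S^\top/d-\mathbb I_n-\tau\mathbf 1\mathbf 1^\top\|_{\rm op}\le\delta\big\}.$$
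Under $\mathbb Q_S$, the columns of $Y_S$ are independent Gaussian vectors with covariance $\mathbb I_n+\tau\mathbf 1\mathbf 1^\top$, whose norm is $x$. The sample covariance error is therefore $O(\sqrt{n/d})$. So $\mathbb Q_S(A_S)\ge1/2$ for large $L$ and $D$.

On $A_S$, every $T\subset S$ of size $j$ has $|\sum_T\xi_\mu|^2\le dj(1+j\tau+\delta)$. By convexity of $I$,
$$\log\Lambda_T\le\frac d2\big(I(1+j\tau)+\delta\big)\le\frac d2\Big(\frac jnI(x)+\delta\Big)=:\log\beta_j .$$

*Second moment.* Let $W$ be the average of $\Lambda_S1_{A_S}$ over all $S$ of size $n$. Then $\mathbb EW\ge1/2$. Given the vectors in $T=S\cap S'$, the ratios $\Lambda_S$ and $\Lambda_{S'}$ are independent, each with mean $\Lambda_T$. Therefore
$$\mathbb E\big[\Lambda_S\Lambda_{S'}1_{A_S}1_{A_{S'}}\big]\le\mathbb E\big[\Lambda_T^2\,1\{\Lambda_T\le\beta_j\}\big]\le\beta_j,\qquad j=|T|.$$
Two uniform sets meet in $j$ points with probability at most $\binom nj(n/M)^j$. Since $I(x)<2a'\kappa$,
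$$\mathbb EW^2\le e^{\delta d/2}\Big(1+\frac nMe^{dI(x)/(2n)}\Big)^n\le e^{\delta d/2}\,2^n .$$
By Cauchy–Schwarz, some $A_S$ occurs with probability at least $e^{-\delta d}$, for large $L$ and $D$.

*Concentration.* Define
$$\Delta=\min_{|S|=n,\ |w|=1}\big|Y_Sw-\sqrt{xd/n}\,\mathbf 1\big| .$$
This is a $1$-Lipschitz function of the Gaussian data. On $A_S$, we have $|Y_SY_S^\top\mathbf 1/d-x\mathbf 1|\le\delta\sqrt n$. The choice $w=Y_S^\top\mathbf 1/|Y_S^\top\mathbf 1|$ then gives $\Delta\le3\delta\sqrt d$.

Gaussian concentration now implies $\mathbb E\Delta\le3\delta\sqrt d+\sqrt{2\delta d}$. It follows that $\Delta\le5\sqrt{\delta d}$ with probability tending to one. For the minimizing pair, at most $25\sqrt\delta\,n$ coordinates of $Y_Sw$ lie below $(1-\delta^{1/4})\sqrt{xd/n}$. Let $\delta\to0$. ∎

### B.3 The exact count

**Lemma B.3.** *Let $a<\gamma$.*

(a) *Uniformly over unit vectors $w$ and $0<u\le u_a+o(1)$, at most $(\kappa(u)+o(1))D/\log L$ labels satisfy $\langle w,y_\mu\rangle\ge(1-o(1))\sqrt{2b(u)\log L}$.*

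(b) *Fix $0<u<u_a$ and $\kappa<\kappa(u)$. There is $\varepsilon>0$ with the following property. A given block of $\lfloor N/H\rfloor$ labels determines a unit vector $w$ such that at least $(\kappa-o(1))D/\log L$ of them satisfy $\langle w,y_\mu\rangle\ge(1+\varepsilon)\sqrt{2b(u)\log L}$.*

*Proof.* (a) Let $S$ be a set of such labels. Passing to a subset, we may assume $\kappa_S\le\kappa(u_a)+1$. Averaging the margins gives
$$|s_S|\ge\langle w,s_S\rangle\ge(1-o(1))\sqrt{2b(u)\kappa_S}.\tag{11}$$
First let $u$ be bounded away from zero, and put $t=2b(u)\kappa_S$. Either $t\le1+o(1)$, or (8) and (9) give $J(t)\le at/b(u)+o(1)$. In both cases $t\le t(u)+o(1)$, as required. Small $u$ follows because the margin increases as $u$ decreases, and $\kappa(u)\to0$ as $u\to0$.

(b) We may take $\kappa$ so close to $\kappa(u)$ that $2b(u)\kappa>1$. By (3), there is $t>2b(u)\kappa$ with $J(t)<2a\kappa$. Put $x=\min(t,1+1/\nu)$ and $A=\sqrt{t-x}$, so that $J(t)=A^2/(1+\nu)+I(x)$.

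Keep the labels of the block with $\langle y_\mu,e_1\rangle\ge A\sqrt{\log L/\kappa}$. Their number is $DL^{a''+o(1)}$, where
$$a''=a-\frac{A^2}{2\kappa(1+\nu)}>\frac{I(x)}{2\kappa}.$$
Their components $y_\mu^\perp$ remain independent standard Gaussians. Apply Lemma B.2 to these components, with $a'$ slightly below $a''$, to obtain a unit vector $w'$ orthogonal to the features. The unit vector $w=(Ae_1+\sqrt x\,w')/\sqrt t$ has margin at least $(1-o(1))\sqrt{t\log L/\kappa}$ on the selected labels. Since $t/\kappa>2b(u)$, this proves (b). ∎

## Appendix C. Proofs of the theorems

### C.1 Proof of Theorem 3.1

**A competitor.** Fix $0<u<u_a$ and $\kappa<\kappa(u)$. Split the sample into $H$ blocks. Take $w_h$ from Lemma B.3(b) applied to block $h$, and set $v_h=\sqrt{2u\log L}\,w_h$. These vectors depend only on the labels, so they are independent of the other tokens.

On its selected sequences, head $h$ has $z_1\ge(1+\varepsilon)(1+u)\log L$. By Markov's inequality, $Z\le L^{1+u+\varepsilon/2}$ on all but an $o(1)$ fraction of them. On those sequences, $\bar p_{\mu1}\ge(1-o(1))/H$. The function $p-p^2/2$ is nonnegative and increasing on $[0,1]$, so
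$$\frac1D\sum_\mu\Big(\bar p_{\mu1}-\frac12\bar p_{\mu1}^2\Big)\ge\frac{H\chi\kappa-o(1)}{\log L}.$$
Conditionally on the labels, the law of large numbers and Lemma A.1(c) give
$$\frac1D\sum_\mu\sum_{\ell\ge2}\bar p_{\mu\ell}^2\le L^{a-c(u)+o(1)}.$$
This term and $\alpha/L$ are polynomially small. The penalty is $H(\hat\lambda u+o(1))/\log L$. Optimizing over $u$ and $\kappa$ yields
$$R(\hat V)\log L\le-H\max\Phi+o(1).\tag{12}$$

**A matching bound.** Write $p_\mu^h=p_{\mu1}(\hat v_h)$. Lemma A.4 gives $u_h\le u_a+o(1)$. Since $u_a>u_\gamma$, Lemma A.2 gives $g(u_a)>c(u_a)=a$. Hence, for some $\delta>0$,
$$\alpha\,G(\hat v_h)\le L^{-\delta}.\tag{13}$$
For fixed $\varepsilon>0$, define
$$S_h=\{\mu:\ p_\mu^h>L^{-\varepsilon},\ Z_\mu(\hat v_h)\ge L^{1+u_h-\varepsilon}\}.$$
Lemma A.3, applied to $\min(p_1,L^{-\varepsilon})$, gives
$$\frac1D\sum_\mu\min(p_\mu^h,L^{-\varepsilon})\le2L^{-\delta}+O(L^{-\varepsilon}\log L).$$
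Together with Lemma A.5, this shows that the sequences outside $S_h$ carry total weight $o(D/\log L)$. This remains true if $\varepsilon$ tends to zero slowly enough with $L$, which we now assume.

For $\mu\in S_h$, we have $\langle\hat v_h,y_\mu\rangle\ge(1+u_h-2\varepsilon)\log L$. So $w_h=\hat v_h/|\hat v_h|$ has margin at least $(1-2\varepsilon)\sqrt{2b(u_h)\log L}$ on $S_h$. Lemma B.3(a) applies, and we obtain
$$\sum_{\mu\notin S_h}p_\mu^h=o\Big(\frac D{\log L}\Big),\qquad\kappa_{S_h}\le\kappa(u_h)+o(1).\tag{14}$$
The derivation of (13) and (14) used no upper bound on $\lambda$.

Put $\eta(p)=p/H-p^2/(2H^2)$, which increases strictly from $0$ to $\chi$ on $[0,1]$. We have the identity
$$\bar p_{\mu1}-\frac12\bar p_{\mu1}^2=\sum_h\eta(p_\mu^h)-\frac1{H^2}\sum_{h<h'}p_\mu^hp_\mu^{h'}.$$
Insert it in (5) and drop the nonnegative terms from the other tokens. Using (14), we get
$$\begin{aligned}R(\hat V)\log L\ge{}&-\sum_h\Phi(u_h)+\chi\sum_h\big(\kappa(u_h)-\kappa_{S_h}\big)\\&+\frac{\log L}D\Big[\sum_h\sum_{\mu\in S_h}\big(\chi-\eta(p_\mu^h)\big)+\frac1{H^2}\sum_{h<h'}\sum_\mu p_\mu^hp_\mu^{h'}\Big]-o(1).\end{aligned}$$
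The bracket is nonnegative, and each $\kappa(u_h)-\kappa_{S_h}$ is at least $-o(1)$. Comparison with (12) proves the formula for $\mathcal L(\hat K)$. It also shows that:

- each $u_h$ is within $o(1)$ of a maximizer $\bar u_h$;
- $\kappa_{S_h}=\kappa(\bar u_h)+o(1)$;
- the bracket is $o(D/\log L)$.

By the last point and (14), the set memorized by head $h$ differs from $S_h$ in $o(D/\log L)$ elements, and two such sets share $o(D/\log L)$ elements. This proves part 1.

**Directions of the heads.** Remove $o(D/\log L)$ elements to make the $S_h$ disjoint. The positive maximizers of $\Phi$ are bounded away from zero, by the properties of $\kappa(u)/u$ noted after Theorem 3.1.

Suppose $\bar u_h>0$, and write $t=t(\bar u_h)$ and $s=s_{S_h}$. Equations (11), (9) and (3) give
$$\langle w_h,s\rangle\ge\sqrt t-o(1),\qquad\mathcal I(s)\le2a\kappa(\bar u_h)+o(1)=J(t)+o(1).$$
Since $J$ is strictly increasing, (8) forces $|s|^2=t+o(1)$. Hence $|w_h-s/\sqrt t|=o(1)$.

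By compactness and the equality case of (8), we have $\langle s,e_1\rangle^2=(t-1-1/\nu)_++o(1)$, and the other feature coordinates are $o(1)$. This proves part 2.

For two such heads, (9) is an equality up to $o(1)$ for both sets. Then (10) forces $\omega=o(1)$, which gives part 3. If $\bar u_h=0$, part 3 follows from Cauchy–Schwarz. ∎

### C.2 Proof of Theorem 4.1

For $\hat\lambda=0$, the function $\Phi$ is strictly increasing, so $\bar u_h=u_a$. The number $t=t(u_a)$ solves $J(t)/t=\psi(a)$. It exceeds $1+1/\nu$ exactly when $\psi(a)>\varphi(\nu)$. On the affine branch of $J$,
$$\frac{1+1/\nu}t=\frac{\frac1{1+\nu}-\psi(a)}{\frac1{1+\nu}-\varphi(\nu)},$$
which gives (4).

By (13) and Lemma A.1(c), we have $G(\hat v_h)\le L^{-a-\delta}$ and $C(\hat v_h)=L^{-a+o(1)}$. Moreover,
$$H^{-2}\sum_hC(v_h)\le\mathbb E|\bar p|^2\le\max_hC(v_h).$$
Since $a<1$, it follows that $P(\hat V)=L^{-a+o(1)}$. ∎

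### C.3 Proof of Theorem 4.2

By (14), the unpenalized part of $R(\hat V)$ is at least $-O(1/\log L)$. Hence $\lambda|\hat V|^2=O(1/\log L)$, and so $|\hat V|^2=o(\log L)$. Using (14) again bounds the number of memorized sequences by $o(D/\log L)$.

Write $z_{\mu\ell h}=\langle X_{\mu\ell},v_h\rangle$, and let $\bar z_{\mu h}$ be its mean over $\ell$. The linear part at $V=0$ of summand $\mu$ in (5) is
$$l_\mu=-\frac1{HL}\sum_h(z_{\mu1h}-\bar z_{\mu h}).$$
Let $r_\mu$ be the remainder. We claim that, uniformly for $|V|^2=o(\log L)$,
$$\frac1D\sum_\mu|r_\mu|=O\Big(\frac{|V|^2}{\log^2L}\Big).\tag{15}$$

Put $\varepsilon=(1-a)/8$ and $\pi=L^{-1+2\varepsilon}$. Call a sequence *regular* if all its logits have absolute value at most $\varepsilon\log L$. For a regular sequence, all weights are at most $\pi$ along the segment from $0$ to $V$. The derivatives along this segment are
$$p_\ell'=p_\ell(z_\ell-\mathbb E_pz),\qquad p_\ell''=p_\ell\big((z_\ell-\mathbb E_pz)^2-\mathrm{Var}_pz\big),$$
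and $\mathbb E_pz^2\le\pi\sum_\ell z_\ell^2$. Taylor's formula gives
$$|r_\mu|=O\Big(\pi\sum_hz_{\mu1h}^2+\pi^2\sum_{\ell,h}z_{\mu\ell h}^2\Big).\tag{16}$$
For any other sequence, $|r_\mu|\le1+|l_\mu|\le2+l_\mu^2$, and $l_\mu^2$ is also bounded by the right side of (16). By (6), that bound sums to $O(DL^{-(1-a)/2}|V|^2)$. It remains to count the sequences that are not regular.

There are at most $(2eNL/n)^n\le e^{D+4n\log L}$ signed sets of $n$ tokens. To see this, treat $n\ge D/L$ and $n<D/L$ separately. Gaussian concentration and a union bound show that every such signed sum has squared norm $O(n(D+n\log L))$. If $n$ tokens have $|z_{\mu\ell h}|>\varepsilon\log L$ for head $h$, then Cauchy–Schwarz gives
$$n\,\varepsilon^2\log^2L\le O\big(|v_h|^2(D+n\log L)\big).$$
Since $|v_h|^2=o(\log L)$, we get $n=O(|v_h|^2D/\log^2L)$. This proves (15).

Let $V^0$ have all rows equal to $\zeta/\lambda$. The vector $\zeta$ is centered Gaussian. As $D\to\infty$,
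$$|\zeta|^2\to\frac{\alpha(1-1/L)}{(HL)^2}>0,\qquad\langle\zeta,e_f\rangle\to0 .$$
In particular, $|V^0|=o(1)$. By (15) and $\lambda\log^2L\to\infty$, both $\hat V$ and $V^0$ satisfy
$$R(V)=\frac\lambda2\Big(|V-V^0|^2-|V^0|^2+o(1)|V|^2\Big).$$
The inequality $R(\hat V)\le R(V^0)$ now gives $|\hat V-V^0|=o(1)|V^0|$. The claim on overlaps follows from $\langle\zeta,e_f\rangle\to0$. ∎

### C.4 Proof of Theorem 5.1

Put $\delta=(a-\gamma)/2$. Let $\mathcal V$ be the set of $V$ whose heads have $u\le1$ and $G,C\le L^{-\gamma+\delta/2}$. It contains $\hat V$ by Lemma A.4. Apply Lemma A.3 to $\bar p_1$ and $|\bar p|^2$, with $\varepsilon=L^{-\delta}$. On $\mathcal V$, where the penalty is $O(\log L)$, this gives $|R/\alpha-P|\le L^{-\gamma-\delta/3}$. Therefore
$$P(\hat V)\le\inf_{\mathcal V}P+L^{-\gamma-\delta/4}.\tag{17}$$
In the other direction, Lemma A.4 gives
$$-P(\hat V)\le\max_hG(\hat v_h)\le L^{-\gamma+o(1)}.\tag{18}$$

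**The case $\nu>2$.** Take all heads equal to $\sqrt{2u\log L}\,e_1$, with $u$ slightly below $u_\gamma$. By Lemmas A.1 and A.2, this point lies in $\mathcal V$ and satisfies
$$P\le-\frac G2+L^{-c(u)+o(1)}+\frac1{2L}=-L^{-g(u)+o(1)}.$$
Letting $u\uparrow u_\gamma$ in (17), and using (18), gives $P(\hat V)=-L^{-\gamma+o(1)}$.

Some head must then have $g(u_h,\sigma_h^2)\le\gamma+o(1)$, while $u_h\le u_\gamma+o(1)$. Strict monotonicity of $g$ forces $u_h=u_\gamma+o(1)$ and $\sigma_h^2=1+\nu-o(1)$. Since $\nu_1$ is simple, $\rho_{h1}=1-o(1)$.

**The case $\nu<2$.** Here $u_\gamma=0$, so all heads of $\hat V$ have squared norm $o(\log L)$. We first show that these norms are bounded.

Consider a head with $Q=|v|^2=o(\log L)$, and let $Y=Z/\mathbb EZ$. Then $\mathrm{Var}\,Y\le e^Q/(L-1)$. The arithmetic–geometric mean inequality gives $\mathbb EY^{-2}\le e^{Q+2Q/(L-1)}$. Hence
$$\mathbb EY^{-1}\le1+\big(\mathrm{Var}\,Y\cdot\mathbb EY^{-2}\big)^{1/2}=1+o(1).$$
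Since $p_1\le e^{z_1}/Z$, it follows that $LG(v)\le(1+o(1))e^{\nu Q/2}$. Tilting the law of $z_2$ by $e^{2z_2}$ and applying Jensen's inequality gives
$$C(v)\ge\frac{(L-1)e^{2Q}}{\big((L-2)e^{Q/2}+e^{5Q/2}+e^{(1+\nu)Q/2}\big)^2}=(1-o(1))\frac{e^Q}L .$$
By (17) with the competitor $V=0$,
$$o(1)\ge LP(\hat V)\ge\sum_h\Big(\frac{1-o(1)}{2H^2}e^{q_{hh}}-\frac{1+o(1)}He^{\nu q_{hh}/2}\Big).$$
As $\nu<2$, the $q_{hh}$ are bounded.

On bounded sets, $LP$ converges uniformly to
$$U(V)=\frac12-\frac1H\sum_h\exp\Big(\frac12\sum_f\nu_f\langle v_h,e_f\rangle^2\Big)+\frac1{2H^2}\sum_{h,h'}e^{\langle v_h,v_{h'}\rangle}.$$
This follows from the law of large numbers for the denominators, with uniform integrability supplied by $Lp_\ell\le e^{z_\ell-\bar z}$. The function $U$ depends on finitely many inner products and is coercive because $\nu<2$. By (17), the inner products of $\hat V$ approach its compact set of minimizers.

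Take two heads equal to $\pm se_1$ and the others zero. Then
$$U=-\frac2H\big(e^{\nu s^2/2}-1\big)+\frac2{H^2}\big(\cosh s^2-1\big),$$
which is negative for small $s>0$. So $\min U<0$, and $P(\hat V)=-L^{-1+o(1)}$.

Finally, $\sum_{h,h'}e^{\langle v_h,v_{h'}\rangle}\ge H^2+|\sum_hv_h|^2$. Thus $U\ge0$ whenever all feature overlaps vanish, and every minimizer overlaps some $e_f$. If it had no overlap with $e_1$, exchanging $e_1$ and $e_f$ would strictly lower $U$. Every minimizer therefore overlaps $e_1$, and compactness gives $\max_h\rho_{h1}\ge c_0>0$. ∎
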